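\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Om}{\Omega}
\newcommand{\ox}{\bar{x}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\hN}{\widehat{N}}
\newcommand{\h}{\hfill$\square$\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf A DIRECT PROOF OF THE RATED EXTREMAL PRINCIPLE\\
FOR INFINITE SYSTEMS}
\end{center}
\begin{center}
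Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We prove the rated extremal principle of
Mordukhovich and Phan for infinite systems of closed sets directly from the
differentiability of convex functions on Asplund spaces. The proof uses no
subdifferential calculus. The fuzzy sum rule, along with the renorming
theorem, smooth variational principle, and separable reduction behind it, is
replaced by a short argument with a minimal convex function.}

\section{Introduction}

The extremal principle plays for nonconvex sets the role that separation plays
for convex ones. It originates in \cite{KM} and was established for finitely
many closed sets in Asplund spaces in \cite{MS}; see \cite[Chapter~2]{M} for
its history and uses. Mordukhovich and Phan extended it to infinite systems.
Their {\em rated extremal principle} \cite[Theorem~4.6]{MP} is the main result
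of that paper and the source of its intersection rules and optimality
conditions.

The proof in \cite{MP} applies Ekeland's principle in a product space, then
the fuzzy sum rule for Fr\'echet subgradients, and then the sum and chain
rules of convex analysis. More precise separation theorems, suitable for
infinite systems, were obtained by Zheng and Ng \cite{ZN} and by Kruger and
L\'opez \cite{KL}, and were streamlined in \cite{BK,CK,CKT}. In Asplund spaces
all of them rest on Fabian's fuzzy sum rule \cite{F}. That rule carries most
of the difficulty, since it is essentially a reformulation of the extremal
principle for two sets; see \cite[Lemma~2.32]{M}. To prove it, one constructs
a Fr\'echet smooth norm on each space with separable dual, applies the
Borwein--Preiss principle \cite{BP} there to a decoupled problem, and returns
to the original space by a separable reduction of Fr\'echet
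subdifferentiability. See \cite{CF,FKL} for more recent accounts of these
techniques.

In this paper we avoid that whole chain. We show that a convex function can be
uniformly approximated by another one whose minimum over a given closed set is
attained at a {\em point of Fr\'echet differentiability}. The key observation
is that a convex function which cannot be lowered any further passes its
near-affine behavior from a point of differentiability to a point of the set.
The required normals are then the negatives of the partial derivatives of a
single function, and their properties follow by substituting two points into
its gradient inequality. We have not found this argument in the literature;
the ideas that it borrows are credited where they are used.

Section~2 lists the classical facts that we need. Section~3 proves the
approximation result, and Section~4 derives the rated extremal principle from
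it. Section~5, which is not needed for the proof, recovers the quantitative
and perturbed versions from \cite{MP} and examines the growth condition.

Throughout, spaces are real Banach spaces, $B(x,r)$ is the closed ball with
center $x$ and radius $r$, $\B^*$ is the closed dual unit ball, and $|I|$ is
the cardinality of $I$. We put $\inf\emptyset:=\infty$.

\section{Preliminaries from Convex and Variational Analysis}

The {\em Fr\'echet normal cone} to $\Om\subset X$ at $x\in\Om$ is
\[
\hN(x;\Om):=\Big\{x^*\in X^*\;\Big|\;
\limsup_{\Om\ni u\to x}\frac{\la x^*,u-x\ra}{\|u-x\|}\le0\Big\}.
\]
By this definition, if a function $f$ is Fr\'echet differentiable at a local
minimizer $x$ of $f$ over $\Om$, then
\begin{equation}\label{fermat}
-\nabla f(x)\in\hN(x;\Om).
\end{equation}

A space $X$ is {\em Asplund} if every continuous convex function on an open
convex subset of $X$ is Fr\'echet differentiable on a dense subset of its
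domain. It is classical that this is equivalent to the description by
separable subspaces quoted in \cite{MP}, and that finite products of Asplund
spaces are Asplund. Also, a bounded convex function on an open convex set is
continuous and has a subgradient at every point. We refer to \cite{P} for this
background.

Besides Zorn's lemma and Baire's theorem, the only other tool is {\em
Ekeland's principle} \cite{E}, in the following form
\cite[Theorem~2.1.1]{BZ}. If $\ph$ is continuous and bounded below on a closed
subset $\Om$ of a Banach space, $\bar z\in\Om$, and $\beta>0$, then there is
$z_0\in\Om$ with
\[
\ph(z_0)+\beta\|z_0-\bar z\|\le\ph(\bar z)\quad\mbox{and}\quad
\ph(z_0)\le\ph(z)+\beta\|z-z_0\|\;\mbox{ for all }\;z\in\Om.
\]

\section{Convex Perturbations in Asplund Spaces}

The next theorem is the only place where differentiability has to be produced.
Its Baire category framework follows Deville, Godefroy, and Zizler \cite{DGZ},
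who obtain density from a smooth bump function. We obtain it instead from a
minimal convex function, a device familiar from the proof of the Hahn--Banach
theorem by minimal sublinear functionals. Related variational principles in
Asplund spaces, which depend on the machinery described in Section~1, appear
in \cite{FM}.

\begin{Theorem}[Minimization at a point of differentiability]\label{pert}
Let $U$ be a bounded open convex subset of an Asplund space $Z$, and let
$A\subset U$ be nonempty and closed in $Z$. Then every bounded convex function
on $U$ is a uniform limit of bounded convex functions $h$ on $U$, each of
which attains its minimum over $A$ at a point where $h$ is Fr\'echet
differentiable.
\end{Theorem}
{\bf Proof.} The bounded convex functions on $U$ form a complete metric space
$\CC$ under the uniform distance. For $\ve>0$, let $\GG_\ve$ consist of those
$h\in\CC$ for which there are $y\in A$, $\sigma\in(0,\ve)$, and a continuous
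affine function $\ell$ such that $B(y,2\sigma)\subset U$,
\begin{equation}\label{G}
h(y)<\inf_{A\setminus B(y,\sigma)}h,\quad\mbox{and}\quad
\sup_{B(y,2\sigma)}|h-\ell|<\ve\sigma.
\end{equation}
The inequalities are strict, so $\GG_\ve$ is open. By Baire's theorem it
suffices to verify two claims.

\medskip\noindent
{\bf Claim 1:} {\em $\GG_\ve$ is dense in $\CC$.} Fix $g\in\CC$, $\delta>0$,
and $\eta\in(0,\ve/6)$. Adding a constant, assume that $\inf_Ag=0$. Consider
the convex functions $p$ satisfying
\begin{equation}\label{family}
g-\delta\le p\le g\;\mbox{ on }\;U\quad\mbox{and}\quad
p\ge0\;\mbox{ on }\;A.
\end{equation}
This family contains $g$ and the pointwise infimum of each of its nonempty
chains. By Zorn's lemma it has a minimal element $p$.

The open set $\{p>g-\delta\}$ is nonempty, since it contains the points of $A$
where $g<\delta$. Hence it contains a point $v$ at which $p$ has a Fr\'echet
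derivative $v^*$. Choose $s\in(0,\ve)$ so small that $B(v,2s)\subset U$ and
the number $c:=p(v)-\eta s$ satisfies
\begin{equation}\label{atv}
c\ge g(v)-\delta\quad\mbox{and}\quad
p(v+u)\le c+\la v^*,u\ra+2\eta s\;\mbox{ for }\;\|u\|\le2s.
\end{equation}
Now pull the graph of $p$ down to the point $(v,c)$, that is, define on $U$
\[
q(y):=\inf\big\{\lambda c+(1-\lambda)p(w)\;\big|\;
y=\lambda v+(1-\lambda)w,\ \lambda\in[0,1],\ w\in U\big\}.
\]
This is the lower boundary of the convex hull of $(v,c)$ and the epigraph of
$p$, both of which lie in the epigraph of $g-\delta$. Thus $q$ is convex,
$g-\delta\le q\le p$, and $q(v)\le c<p(v)$. Since $p$ is minimal, $q$ must
violate the last condition in \eqref{family}. So there are $y\in A$, $w\in U$,
and $\lambda\in[0,1]$ with
\[
y=\lambda v+(1-\lambda)w\quad\mbox{and}\quad\lambda c+(1-\lambda)p(w)<0.
\]
Here $\lambda>0$ because $p(y)\ge0$. Put $\sigma:=\lambda s$. For
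$\|u\|\le2\sigma$ we have $y+u=\lambda(v+u/\lambda)+(1-\lambda)w\in U$, and
convexity together with \eqref{atv} gives
\[
p(y+u)\le\lambda p(v+u/\lambda)+(1-\lambda)p(w)<\la v^*,u\ra+2\eta\sigma.
\]
Applying this also to $-u$ and using $p(y+u)+p(y-u)\ge2p(y)\ge0$, we get
\[
|p(y+u)-\la v^*,u\ra|<2\eta\sigma\;\mbox{ for }\;\|u\|\le2\sigma.
\]
Let $h:=p+2\eta\|\cdot-y\|$. Then $h(y)<2\eta\sigma$, while $h\ge2\eta\sigma$
on $A\setminus B(y,\sigma)$ and $|h-\la v^*,\cdot-y\ra|\le6\eta\sigma$ on
$B(y,2\sigma)$. Hence $h\in\GG_\ve$. Finally, $|h-g|\le\delta+2\eta\diam U$,
and this bound can be made arbitrarily small.

\medskip\noindent
{\bf Claim 2:} {\em Each $h\in\bigcap_{n\in\N}\GG_{1/n}$ attains its minimum
over $A$ at a point of Fr\'echet differentiability.} Take $y_n$ and
$\sigma_n$ as in \eqref{G} with $\ve=1/n$. By the first inequality there, a
minimizing sequence for $h$ on $A$ eventually stays in each ball
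$B(y_n,\sigma_n)$. It therefore converges to a minimizer $z\in A$ that lies in
all these balls. Pick a subgradient $z^*$ of $h$ at $z$ and put
$\omega(u):=h(z+u)-h(z)-\la z^*,u\ra\ge0$. Second differences of affine
functions vanish, so the second inequality in \eqref{G} yields
\[
\omega(u)\le\omega(u)+\omega(-u)=h(z+u)+h(z-u)-2h(z)\le4\sigma_n/n
\;\mbox{ for }\;\|u\|=\sigma_n.
\]
As $\omega$ is convex and $\omega(0)=0$, it follows that
$0\le\omega(u)\le4\|u\|/n$ whenever $\|u\|\le\sigma_n$. Thus $z^*$ is the
Fr\'echet derivative of $h$ at $z$. \h

\section{Rated Extremal Principle for Infinite Systems of Sets}

We first separate finitely many sets with constants that do not depend on
their number. Estimates of this kind are known; see \cite[Theorem~3.1]{KL} and
\cite{ZN,BK,CK,CKT}. Opening with Ekeland's principle in a product space is
also traditional and goes back to \cite{KM}. The difference lies in what
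follows that step.

\begin{Proposition}[Uniform separation of finitely many sets]\label{sep}
Let $\Om_1,\ldots,\Om_N$ be closed subsets of an Asplund space $X$, each
containing the origin. Suppose that $0<\beta\le1/20$, that $\|a_i\|\le\rho$
for $i=1,\ldots,N$, and that
\begin{equation}\label{empty}
\bigcap_{i=1}^N(\Om_i-a_i)\cap B(0,2\rho/\beta)=\emptyset.
\end{equation}
Then there are $x_i\in\Om_i\cap B(0,\rho/\beta)$ and $u_i^*\in\hN(x_i;\Om_i)$
such that
\begin{equation}\label{est}
\Big\|\sum_{i=1}^Nu_i^*\Big\|\le3\beta\quad\mbox{and}\quad
\sum_{i=1}^N\|u_i^*\|\ge\frac14.
\end{equation}
\end{Proposition}
{\bf Proof.} Equip $Z:=X^N$ with the maximum norm, whose dual is the sum norm,
and set
\[
\Om:=\Om_1\times\ldots\times\Om_N,\quad
D:=\{(x+a_1,\ldots,x+a_N)\mid x\in X\},\quad\ph:=\dist(\cdot;D).
\]
The set $D$ is closed and affine, so $\ph$ is convex. Since $\ph(0)\le\rho$,
Ekeland's principle gives $z_0\in\Om$ such that $\tau:=\ph(z_0)$ and
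$g:=\ph+2\beta\|\cdot-z_0\|$ satisfy
\begin{equation}\label{eke}
\tau+\beta\|z_0\|\le\rho\quad\mbox{and}\quad
g\ge\tau+\beta\|\cdot-z_0\|\;\mbox{ on }\;\Om.
\end{equation}
We have $\tau>0$. Otherwise $z_0=(x+a_1,\ldots,x+a_N)$ with
$\|x\|\le\rho/\beta+\rho$, contrary to \eqref{empty}.

Let $U$ be the open ball of radius $2\tau$ about $z_0$, and let
$A:=\Om\cap B(z_0,\tau)$. Theorem~\ref{pert} provides a convex function $h$
with $|h-g|<\beta\tau/2$ on $U$ and a minimizer $z=(x_1,\ldots,x_N)$ of $h$
over $A$ at which $h$ is Fr\'echet differentiable. From $h(z)\le h(z_0)$ we
get $g(z)<\tau+\beta\tau$. Hence \eqref{eke} implies that $\|z-z_0\|<\tau$ and
$\|z\|\le\tau+\|z_0\|\le\rho/\beta$. In particular, $z$ is a local minimizer
of $h$ over $\Om$. Write $z^*=(u_1^*,\ldots,u_N^*):=-\nabla h(z)$. Applying
\eqref{fermat} in each variable separately shows that
$u_i^*\in\hN(x_i;\Om_i)$.

Both estimates in \eqref{est} come from the gradient inequality
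\[
\la z^*,z-w\ra\le h(w)-h(z)\le g(w)-g(z)+\beta\tau,\quad w\in U.
\]
First take $w:=z-(x,\ldots,x)$ with any $\|x\|\le\tau$. Then $\ph(w)=\ph(z)$,
and so $\la\sum_iu_i^*,x\ra\le3\beta\tau$, which gives the first estimate.
Next take $w\in D\cap U$, as we may because $\dist(z_0;D)=\tau$. Then
$g(w)\le4\beta\tau$, $g(z)\ge\tau$, and $\|z-w\|\le3\tau$. Therefore
$-3\tau\|z^*\|\le(5\beta-1)\tau\le-3\tau/4$, which gives the second. \h

Next we recall the hypothesis of the main theorem from
\cite[Definition~4.1]{MP}. A {\em rate function} is a function
$R\colon\R_+\to\R_+$ such that $R(r)\to\infty$ as $r\downarrow0$ and $rR(r)$
is bounded above by some constant $M$.

\begin{Definition}[Rated extremal points]\label{rated}
A common point $\ox$ of sets $\Om_i\subset X$, $i\in T$, is {\sc $R$-rated
extremal} if there are vectors $a_{ik}\in X$ and finite sets $I_k\subset T$,
$k\in\N$, with the following properties. The numbers
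$r_k:=\sup_{i\in T}\|a_{ik}\|$ tend to zero, $|I_k|^{3/2}=o(R_k)$ for
$R_k:=R(r_k)$, and
\begin{equation}\label{ext}
\bigcap_{i\in I_k}(\Om_i-a_{ik})\cap B(\ox,r_kR_k)=\emptyset
\;\mbox{ for all large }\;k.
\end{equation}
\end{Definition}

To obtain \cite[Theorem~4.6]{MP}, it remains to center and normalize the
vectors $u_i^*$.

\begin{Theorem}[Rated extremal principle]\label{main}
Let $\ox$ be an $R$-rated extremal point of an arbitrary system
$\{\Om_i\}_{i\in T}$ of closed subsets of an Asplund space $X$. Then for every
$\ve>0$ there are $r\in(0,\ve)$, a finite set $I\subset T$ with $|I|r<\ve$,
points $x_i\in\Om_i\cap B(\ox,\ve)$, and elements
$x_i^*\in\hN(x_i;\Om_i)+r\B^*$, $i\in I$, such that
\begin{equation}\label{concl}
\sum_{i\in I}x_i^*=0\quad\mbox{and}\quad\sum_{i\in I}\|x_i^*\|^2=1.
\end{equation}
This remains true if the growth condition in Definition~{\rm\ref{rated}} is
weakened to $|I_k|^{1/2}=o(R_k)$.
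\end{Theorem}
{\bf Proof.} We may assume that $\ox=0$ and $\ve<1$. Put
$\beta_k:=\ve/(40|I_k|^{1/2})$, so that $\beta_kR_k\to\infty$. Fix $k$ large
enough that \eqref{ext} holds, $2/\beta_k\le R_k$, and
$r_k/\beta_k\le M/(\beta_kR_k)\le\ve$. Write $I:=I_k$, $N:=|I|$, and
$\beta:=\beta_k$. Proposition~\ref{sep} with $\rho:=r_k$ gives
$x_i\in\Om_i\cap B(0,\ve)$ and $u_i^*\in\hN(x_i;\Om_i)$, $i\in I$, satisfying
\eqref{est}. The mean $m^*:=N^{-1}\sum_iu_i^*$ has norm at most $3\beta/N$,
and the Cauchy--Schwarz inequality yields
\[
\nu:=\Big(\sum_{i\in I}\|u_i^*-m^*\|^2\Big)^{1/2}
\ge\frac{1/4-3\beta}{\sqrt N}\ge\frac1{10\sqrt N}.
\]
The elements $x_i^*:=(u_i^*-m^*)/\nu$ satisfy \eqref{concl}. Each of them
differs from the normal $u_i^*/\nu$ by a vector of norm
$\|m^*\|/\nu\le30\beta/\sqrt N=3\ve/(4N)=:r$, and $r\le Nr<\ve$. \h

\section{Quantitative Estimates and the Growth Condition}

The same proof gives the two supplements to Theorem~\ref{main} that are used
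in \cite{MP} for intersection rules.

\begin{Remark}[Quantitative estimates]
Under Definition~\ref{rated}, write $N:=|I_k|$ and
$\beta:=N^{1/4}/(3R_k^{1/2})$. Then $\beta\to0$ and $\beta R_k\to\infty$, so
Proposition~\ref{sep} applies for large $k$, and \eqref{est} forces $N\ge2$.
The normals $y_i^*:=4\sqrt N\,u_i^*\in\hN(x_i;\Om_i)$ satisfy
\[
\|x_i-\ox\|\le2r_kR_k^{1/2}N^{3/4},\quad
\Big\|\sum_{i\in I_k}y_i^*\Big\|\le\frac{4N^{3/4}}{R_k^{1/2}},\quad
\sum_{i\in I_k}\|y_i^*\|^2\ge1.
\]
These are the bounds of \cite[Remark~4.7]{MP}.
\end{Remark}

\begin{Remark}[Perturbed systems]
Suppose that \eqref{ext} is replaced by
\[
\bigcap_{i\in I_k}(\Om_i-\ox_{ik}-a_{ik})\cap B(0,r_kR_k)=\emptyset,
\]
where $\ox_{ik}\in\Om_i$ and $\max_{i\in I_k}\|\ox_{ik}-\ox\|\to0$. In the
proof of Theorem~\ref{main}, apply Proposition~\ref{sep} to the sets
$\Om_i-\ox_{ik}$. The resulting points of $\Om_i$ lie within
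$r_k/\beta_k+\|\ox_{ik}-\ox\|$ of $\ox$, which is at most $\ve$ for large $k$.
The rest is unchanged, and we obtain \cite[Theorem~4.10]{MP}.
\end{Remark}

The passage from the exponent $3/2$ to $1/2$ in Theorem~\ref{main} is due to
the use of the maximum norm, and it can also be deduced from the known
estimates cited before Proposition~\ref{sep}. Our last example shows that the
weaker condition is sharp.

\begin{Example}[The condition $|I_k|^{1/2}=O(R_k)$ is not sufficient]
Let $X:=\ell^2$ with its standard basis $\{e_i\}$, let
$\Om_i:=\{x\mid\la e_i,x\ra\le0\}$ for $i\in\N$, and let $\ox:=0$. Take
$R(r):=1/r$ for $r>0$, $a_{ik}:=e_i/k$, and $I_k:=\{1,\ldots,4k^2\}$. Every
point of $\bigcap_{i\in I_k}(\Om_i-a_{ik})$ has norm at least $2$, while
$r_kR_k=1$. Thus \eqref{ext} holds with $|I_k|^{1/2}=2R_k$.

Suppose that the conclusion of Theorem~\ref{main} holds for $\ve=1/2$. Normals
to $\Om_i$ are multiples of $e_i$, so $x_i^*=t_ie_i+w_i$ with $\|w_i\|\le r$.
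The first equality in \eqref{concl} gives
$(\sum_it_i^2)^{1/2}=\|\sum_iw_i\|\le|I|r$. Hence
$(\sum_i\|x_i^*\|^2)^{1/2}\le2|I|r<1$, which contradicts the second.
\end{Example}

\end{document}
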